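# Hamilton–Jacobi Duality for Minimax Control in the State Space of a Single Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions of Hamilton–Jacobi type for minimax optimal control over an arbitrary compact metric space of parameters. The data are bounded, Lipschitz in the state, measurable in time and control, and uniformly continuous in the parameter in an integral sense. No convexity is assumed. Each scenario has its own finite, weakly coupled system of inequalities on $\mathbb R^n$, and the worst-case measure is selected by a Markov chain driven by the control. The supremum of the resulting lower bounds is the minimax value, or its relaxed value when there are state or endpoint constraints. For unconstrained problems that are Lipschitz in a parameter whose range has covering numbers of order $r^{-q}$, we also determine how many inequalities accuracy $\varepsilon$ requires in the worst case. Up to logarithmic factors, the logarithm of this number is $\varepsilon^{-q}$. It drops to $\varepsilon^{-2q/(q+2)}$ when the controls range over $[-1,1]^m$, the dynamics are $\beta$-Hölder in time and control, and $1\le q\le (m+1)/\beta$.

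**Keywords.** Minimax optimal control; Hamilton–Jacobi inequalities; verification functions; weakly coupled systems; metric entropy.

**2020 Mathematics Subject Classification.** 49K35, 49L20, 49N15, 35F21, 41A46.

## 1. Introduction

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } J(u):=\max\limits_{\alpha\in\mathscr A} g(x(1;u,\alpha),\alpha)\\
\text{over measurable } u \text{ with } u(t)\in\Omega(t)\subset\mathbb R^m \text{ a.e., where, for each }\alpha\in\mathscr A,\\
\dot x(t;u,\alpha)=f(t,x(t;u,\alpha),u(t),\alpha)\ \text{ a.e.},\qquad x(0;u,\alpha)=0\in\mathbb R^n,\\
(t,x(t;u,\alpha))\in \mathscr T_\alpha\ \text{ for } t\in[0,1],\qquad x(1;u,\alpha)\in C_\alpha .
\end{cases}
$$

The parameter set $(\mathscr A,\rho)$ is a compact metric space, and its points are called *scenarios*. The infimum is denoted by $V$.

Vinter [1] proved a maximum principle for minimax problems. It was extended to state constraints in [2], to mixed constraints in [3], and to control-affine systems with unbounded controls in [4]. These conditions are necessary but in general not sufficient.

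For a single scenario, dynamic programming gives conditions that are both. The relaxed value is the supremum of the lower bounds provided by smooth solutions of a Hamilton–Jacobi inequality on $\mathbb R^n$ [5]. For finitely many scenarios one can stack the states and apply this theory in a larger dimension. For infinitely many, stacking leads to a function space, as in the treatment of averaged costs in [6]. Splitting a stacked problem into low-dimensional ones is difficult because the subsystems share the control; see [7].

Patzi Aquino and Silva [8] sought a theory that stays in $\mathbb R^n$, built from one function $\phi(t,z,\alpha)$ per scenario and one probability measure $\Lambda$ on $\mathscr A$. Their Proposition 5.2 asserts that $V=\max_\alpha W(\alpha)$, where $W(\alpha)$ is the optimal cost of scenario $\alpha$ alone. This identity does not hold in general. For

$$
\dot x=u\in[-1,1],\qquad \mathscr A=[0,1],\qquad g(x,\alpha)=\min\{1,|x-\alpha|\},\tag{1.1}
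$$

we have $W\equiv0$ and $V=1/2$. The question raised in [8] therefore remains: can minimax optimality be characterized by Hamilton–Jacobi inequalities that each involve the state of only one scenario?

We show that it can. The measure $\Lambda$ must be allowed to depend on the control, and it is enough to let it depend on the final state of a finite Markov chain whose rates depend on $(t,u)$. Under the hypotheses of Section 2 (bounded data, Lipschitz in the state, with a modulus of continuity in $\alpha$), we prove the following.

- The resulting lower bounds have the relaxed value as their supremum, with no constraint qualification (Theorem 3.2). For the unconstrained problem of [8], this characterizes both global and strong local minimizers (Corollary 3.3).
- No fixed number of auxiliary states governed by Lipschitz differential equations can replace the chain (Proposition 3.4).
- For unconstrained problems that are Lipschitz in $\alpha$, the worst-case size of the chain is governed by the covering numbers of $\mathscr A$ (Theorem 3.5). For example, if $\mathscr A=[0,1]$, $\Omega=[-1,1]^m$ and the data are Lipschitz in all variables, accuracy $\varepsilon$ takes $\exp(\varepsilon^{-2/3+o(1)})$ states.

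Several tools are borrowed. Weakly coupled Hamilton–Jacobi systems are classical [9]. The lattice chain in Section 4 is the upwind approximation of [10], used as a stochastic guide in the spirit of [11]. Our entropy estimate combines Maurey's sampling argument [12], familiar from the study of convex hulls [13], with multilevel sampling as in [14]. Entropy was applied to reachable sets in [15] and to sampled ensemble problems in [16]. The data structure in Section 5.2 is the binary counter of [17]. The lower bounds use the fooling-set argument [18] and the sphere of sign functions of [19]. To our knowledge, the duality theorem and the size estimates are new.

Section 2 contains the hypotheses and two lemmas. Section 3 states the main results. Section 4 proves the duality theorem, Section 5 proves the size estimates, and Section 6 lists some open questions.

## 2. Notation and Preliminary Results

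We write $|\cdot|$ for the Euclidean norm, $\mathbf B$ for the closed unit ball, and $\|X\|=\sup_\alpha|X(\alpha)|$ for a function of the parameter. The least number of closed balls of radius $r$ that cover $\mathscr A$ is $M(r)$. For a subset $S$ of a normed space, $H(S,r)$ is the logarithm of the corresponding covering number. A *control* is a measurable selection of $\Omega$, whether or not its trajectories satisfy the constraints. The letters $c,C$ denote positive constants that may change from line to line.

The following hypotheses are in force throughout, with a constant $L\ge1$.

**H1)** $f(\cdot,x,\cdot,\alpha)$ is $\mathscr L\times\mathscr B^m$ measurable for each $(x,\alpha)$.

**H2)** $|f|\le L$, and $f$ is $L$-Lipschitz in $x$.

**H3)** There is a function $\omega$ with $\omega(0+)=0$ such that
$$\int_0^1\sup_{x\in\mathbb R^n,\,u\in\Omega(t)}|f(t,x,u,\alpha)-f(t,x,u,\alpha')|\,dt\le\omega(\rho(\alpha,\alpha')).$$

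**H4)** $\Omega$ has nonempty values and a Borel graph.

**H5)** $g$ is continuous, $|g|\le L$, and $g$ is $L$-Lipschitz in $x$.

**H6)** The sets $\mathscr T_\alpha\subset[0,1]\times L\mathbf B$ and $C_\alpha\subset\mathbb R^n$ are nonempty and closed.

Hypotheses H1)–H5) are global versions of those in [8]. A time-dependent integrable Lipschitz constant reduces to H2) by a change of time. We do not assume that the velocity sets are convex or closed, or that the constraints depend regularly on $\alpha$.

Every trajectory stays in $L\mathbf B$. We therefore call $(P)$ *unconstrained* if $\mathscr T_\alpha=[0,1]\times L\mathbf B$ and $C_\alpha=\mathbb R^n$. In that case a control $\bar u$ is a *strong local minimizer* if, for some $\delta>0$, we have $J(u)\ge J(\bar u)$ whenever $|x(t;u,\alpha)-x(t;\bar u,\alpha)|\le\delta$ for all $t,\alpha$.

### 2.1. The relaxed value

By H2), H3) and Gronwall's lemma, the maps $(t,\alpha)\mapsto x(t;u,\alpha)$ are uniformly bounded and equicontinuous. Their closure $\mathscr X$ in $C([0,1]\times\mathscr A;\mathbb R^n)$ is therefore compact. Define

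$$
V_{\rm rel}:=\inf\Big\{\max_\alpha g(X(1,\alpha),\alpha):\ X\in\mathscr X\text{ satisfies the constraints of }(P)\Big\},
$$

with $\inf\emptyset=+\infty$. Then $V_{\rm rel}\le V$. Equality holds if $(P)$ is unconstrained, and also if the set of trajectory families is closed.

### 2.2. Two lemmas

Put $\kappa=2L+1$ and $C_1=e^\kappa(\kappa+3)$. For $0<\eta\le1$, $t\in[0,1]$ and a vector $w$ of any dimension, let

$$
\langle w\rangle=(\eta^2+|w|^2)^{1/2},\qquad E(t,w)=\exp\big\{\eta^{-2}\big(e^{-\kappa t}\langle w\rangle-\kappa\eta t-2\eta\big)\big\}.
$$

Then

$$
E(0,0)=e^{-1/\eta},\qquad E(t,w)\ge e^{1/\eta}\quad\text{if }|w|\ge C_1\eta.\tag{2.1}
$$

**Lemma 2.1.** *Let the vectors $b,\zeta_1,\dots,\zeta_k$ and the numbers $a_j\ge0$ satisfy*
$$|\zeta_j|\le\eta^2,\qquad\sum_j a_j|\zeta_j|^2\le\eta^3/2,\qquad\Big|b-\sum_j a_j\zeta_j\Big|\le2L(|w|+\eta).$$
*Then, at $(t,w)$,*
$$
\partial_tE+\nabla E\cdot b+\sum_ja_j\big(E(t,w-\zeta_j)-E(t,w)\big)\le-\eta^{-2}e^{-\kappa t}|w|\,E .
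$$

*Proof.* The gradient of $\langle\cdot\rangle$ has norm at most $1$, and its Hessian has norm at most $1/\eta$. Also $e^y-1\le y+y^2$ for $|y|\le1$. Hence the left side, multiplied by $\eta^2/E$, is at most
$$
-\kappa e^{-\kappa t}|w|-\kappa\eta+e^{-\kappa t}\Big|b-\sum_j a_j\zeta_j\Big|+\Big(\frac1{2\eta}+\frac1{\eta^2}\Big)\sum_j a_j|\zeta_j|^2 .
$$
The last term is at most $\eta$. The result follows from $\kappa=2L+1$. □

**Lemma 2.2** (Maurey). *Let $Z$ be a random element of $(\mathbb R^n)^d$ with $\|Z\|\le b$. For every $N\ge1$, some average of $N$ values of $Z$ lies within $C b\sqrt{\log(2d)/N}$ of $\mathbb EZ$. The constant depends only on $n$.*

*Proof.* Take $N$ independent copies, apply Hoeffding's inequality to each coordinate, and use a union bound. □

## 3. The Main Results: Optimality Conditions for Problem (P)

### 3.1. Necessary and sufficient conditions

**Definition 3.1.** A *verification system* consists of:

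- a finite set $\mathscr I$ of *labels*, with an initial label $i_0$ and bounded measurable rates $a_{ij}(t,u)\ge0$;
- a finite set $\mathscr A_0\subset\mathscr A$, probability measures $\Lambda_i$ on $\mathscr A_0$ for $i\in\mathscr I$, and a number $v$;
- functions $\phi_i(\cdot,\cdot,\alpha)$ on $[0,1]\times\mathbb R^n$, each the sum of a $C^1$ function and a Lipschitz function of $t$ alone.

We require, for all $i\in\mathscr I$ and $\alpha\in\mathscr A_0$,

$$
\partial_t\phi_i+\inf_{u\in\Omega(t)}\Big\{\nabla_z\phi_i\cdot f(t,z,u,\alpha)+\sum_ja_{ij}(t,u)(\phi_j-\phi_i)\Big\}\ge0\tag{3.1}
$$

for almost every $t$ and all $z$ with $(t,z)\in\mathscr T_\alpha$, where every $\phi_j$ is evaluated at $(t,z,\alpha)$. We also require

$$
\phi_i(1,z,\alpha)\le\Lambda_i(\alpha)\,\big(g(z,\alpha)-v\big)\quad\text{for all }z\in C_\alpha\text{ with }(1,z)\in\mathscr T_\alpha .\tag{3.2}
$$

The *bound* of the system is $v+\sum_{\alpha\in\mathscr A_0}\phi_{i_0}(0,0,\alpha)$, and its *size* is $|\mathscr I|$.

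Once the rates, the measures and $v$ are fixed, the inequalities for different scenarios do not interact. Even the infimum over $u$ is taken separately for each $\alpha$. With a single label the bound is at most $\max_\alpha W(\alpha)$, so (1.1) already needs more than one.

**Theorem 3.2.** *Under H1)–H6), the supremum of the bounds of all verification systems equals $V_{\rm rel}$.*

**Corollary 3.3.** *Assume H1)–H5), let $(P)$ be unconstrained, and let $\bar u$ be a control.*

*(i) $\bar u$ is optimal if and only if, for every $\varepsilon>0$, some verification system has bound at least $J(\bar u)-\varepsilon$.*

*(ii) $\bar u$ is a strong local minimizer if and only if there is $\delta>0$ for which the condition in (i) holds with $\mathscr T_\alpha$ replaced by the tubes*
$$\{(t,z)\in[0,1]\times L\mathbf B:\ |z-x(t;\bar u,\alpha)|\le\delta\}.$$

One might hope to replace the label by an auxiliary state $y\in\mathbb R^k$ with $\dot y=b(t,y,u)$, where $b$ is bounded, measurable and Lipschitz in $y$. The coupling term in (3.1) would become $\nabla_y\phi\cdot b$, and $\Lambda_i$ would become $\Lambda_y$. Integration along trajectories shows that any bound obtained in this way is at most $\int g(x(1;u,\alpha),\alpha)\,\Lambda_{y(1;u)}(d\alpha)$ for every $u$. The next result shows that this leaves a gap.

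**Proposition 3.4.** *There is an unconstrained problem with $n=2$ and $\Omega=[-1,1]$, satisfying H1)–H5), with the following property. Let $y$ be any $L^1$-continuous map from the $\{\pm1\}$-valued controls to $\mathbb R^k$, and let $(\Lambda_y)$ be any family of probability measures on $\mathscr A$. Then some such control satisfies*
$$
\int g(x(1;u,\alpha),\alpha)\,\Lambda_{y(u)}(d\alpha)\le V-\frac1{12(k+1)^2}.
$$

*Proof.* Let $\mathscr A$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$, with the uniform metric. Take $\dot x_1=u$, $\dot x_2=-(x_1-\alpha(t))^2$ and $g=x_2$, truncated outside the range of the trajectories. The choice $\alpha=x_1$ shows that $J\equiv0$, so $V=0$.

For $\xi$ in the unit sphere of $\mathbb R^{k+1}$, divide $[0,1]$ into consecutive intervals of lengths $\xi_j^2$, and let $u_\xi=\operatorname{sgn}\xi_j$ on the $j$th interval. The map $\xi\mapsto u_\xi$ is odd and $L^1$-continuous. By the Borsuk–Ulam theorem, $y(u)=y(-u)$ for some $u=u_\xi$.

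For every $\alpha$, the mean of the costs of $u$ and $-u$ is at most $-\int x_1^2\,dt$. Since $x_1$ has slope $\pm1$ on each interval,
$$\int_0^1x_1^2\,dt\ge\frac1{12}\sum_j\xi_j^6\ge\frac1{12(k+1)^2}.$$
Thus one of $u,-u$ has the required property. □

### 3.2. The number of inequalities

Fix $\mathscr A,n,m,L$. Let $\mathscr P$ be the class of unconstrained problems satisfying H1)–H5) in which $f$ and $g$ are $L$-Lipschitz in $\alpha$. For $0<\beta\le1$, let $\mathscr P_\beta\subset\mathscr P$ consist of those with $\Omega\equiv[-1,1]^m$ and

$$
|f(t,x,u,\alpha)-f(t',x,u',\alpha)|\le L\big(|t-t'|^\beta+|u-u'|^\beta\big).
$$

For each problem, take the logarithm of the least size of a verification system with bound at least $V-\varepsilon$. Let $\Sigma(\varepsilon)$ and $\Sigma_\beta(\varepsilon)$ be the suprema of this quantity over $\mathscr P$ and $\mathscr P_\beta$.

**Theorem 3.5.** *The following estimates hold for all small $\varepsilon>0$, with constants independent of $\varepsilon$.*

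*(i) For every compact metric space $\mathscr A$,*
$$
c\,M(50\varepsilon)-C\ \le\ \Sigma(\varepsilon)\ \le\ C\,M(c\varepsilon)\log\frac{M(c\varepsilon)}{\varepsilon}.
$$

*(ii) Let $q\ge1$ and $\theta=2q/(q+2)$. If $M(r)\le Cr^{-q}$ for $0<r\le1$, then for every $\beta\in(0,1]$,*
$$\Sigma_\beta(\varepsilon)\le\varepsilon^{-\theta}\log^C(1/\varepsilon).$$

*(iii) With $q,\theta$ as in (ii), if $M(r)\ge cr^{-q}$ for $0<r\le1$ and $\beta q\le m+1$, then*
$$\Sigma_\beta(\varepsilon)\ge c\,\varepsilon^{-\theta}/\log(1/\varepsilon).$$

Part (i) says that, for rough data, the size of a grid on the stacked states of an $\varepsilon$-net of scenarios is essentially the best possible. By part (ii), any Hölder regularity in $(t,u)$ brings the exponent below $2$, however large $q$ is.

The lower bounds use scalar dynamics that do not depend on the state. They also hold for the wider class of systems described in Remark 4.2.

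## 4. Proof of Theorem 3.2

### 4.1. Sufficiency

Given a verification system and $X:\mathscr A_0\to\mathbb R^n$, put
$$\Phi_i(t,X)=v+\sum_{\alpha\in\mathscr A_0}\phi_i(t,X(\alpha),\alpha).$$
Given a control $u$, consider the forward equation
$$\dot\pi_j=\sum_i\big(\pi_ia_{ij}(t,u(t))-\pi_ja_{ji}(t,u(t))\big).\tag{4.1}$$
Its flow preserves probability vectors.

**Lemma 4.1.** *On a subinterval of $[0,1]$, let $\pi$ be a probability vector solving (4.1). Let the arcs $X(\cdot,\alpha)$, $\alpha\in\mathscr A_0$, solve their state equations with the same control $u$, and let their graphs lie in $\mathscr T_\alpha$. Then $\sum_i\pi_i(t)\Phi_i(t,X(t))$ is nondecreasing.*

*Proof.* This function is absolutely continuous, and its derivative is
$$
\sum_{i,\alpha}\pi_i\Big[\partial_t\phi_i+\nabla_z\phi_i\cdot f+\sum_ja_{ij}(\phi_j-\phi_i)\Big],\tag{4.2}
$$
which is nonnegative by (3.1). □

Now let $X\in\mathscr X$ satisfy the constraints, and let $X^k=x(\cdot;u_k,\cdot)$ converge uniformly to $X$. Solve (4.1) for $u_k$, starting from the unit mass at $i_0$, and call the solution $\pi^k$.

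The bracket in (4.2) is uniformly continuous in $z\in L\mathbf B$, uniformly in $(t,u)$. It is nonnegative at $z=X(t,\alpha)$ for every admissible control value. Hence along $X^k$ it is at least $-o(1)$, uniformly in $t$. Integrating, and applying (3.2) at $X(1,\alpha)$, we find that the bound of the system is at most

$$
\sum_{i,\alpha}\pi_i^k(1)\Lambda_i(\alpha)\,g(X(1,\alpha),\alpha)+o(1)\ \le\ \max_\alpha g(X(1,\alpha),\alpha)+o(1).\tag{4.3}
$$

Thus no bound exceeds $V_{\rm rel}$.

**Remark 4.2.** Lemma 4.1 remains true if (3.1) is imposed only after summation over $\alpha$, with a separate state for each scenario and one infimum over $u$ outside the sum. To obtain a valid bound, (3.2) can likewise be weakened to $\Phi_i(1,X)\le\max_\alpha g(X(\alpha),\alpha)$. Section 5.3 uses only these weaker conditions.

### 4.2. Necessity

**Proposition 4.3.** *Let $\mathscr A_0\subset\mathscr A$ have $M$ elements, and let $v\in\mathbb R$ and $0<\delta\le1$. Suppose that for every control $u$ there is $\alpha\in\mathscr A_0$ satisfying one of the following:*

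*(a) $g(x(1;u,\alpha),\alpha)\ge v+\delta$;*

*(b) $\operatorname{dist}(x(1;u,\alpha),C_\alpha)\ge\delta$;*

*(c) $\operatorname{dist}((t,x(t;u,\alpha)),\mathscr T_\alpha)\ge\delta$ for some $t$.*

*Then some verification system has bound at least $v-\delta$ and satisfies $\log|\mathscr I|\le CM\log(2M/\delta)$. The constant depends only on $n$, $L$ and an upper bound for $|v|$.*

*Proof.* Set
$$B=L+|v|,\qquad\eta=c\delta^2/M,\qquad h=\eta^3/(2nML).$$
Choose $c$ so small that

$$
e^{1/\eta}\ge B,\qquad2Me^{-1/\eta}\le\delta,\qquad C_1\eta<\frac{\delta^2}{16(L+1)}.\tag{4.4}
$$

For $\xi\in(\mathbb R^n)^{\mathscr A_0}$ write $F(t,\xi,u)=(f(t,\xi_\alpha,u,\alpha))_{\alpha\in\mathscr A_0}$. Let $X^u(t)$ be the stacked trajectory of $u$. Define
$$p(t,\xi)=\max_{\alpha\in\mathscr A_0}\big(\operatorname{dist}((t,\xi_\alpha),\mathscr T_\alpha)-\delta/2\big)_+ .$$

*The chain.* The labels are the points $\xi\in(h\mathbb Z^n)^{\mathscr A_0}$ with $\|\xi\|\le L+2$, together with one absorbing label $\dagger_\alpha$ for each $\alpha\in\mathscr A_0$. Their number obeys the stated estimate. The initial label is $0$. The transitions from $\xi$ are as follows.

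- If $p(t,\xi)=0$, each scalar coordinate $k$ jumps by $h\operatorname{sgn}F_k(t,\xi,u)$ at rate $|F_k(t,\xi,u)|/h$. The resulting point is a label, because $\|\xi\|\le L+1/2$.
- If $p(t,\xi)>0$, the only jump is to $\dagger_\alpha$, where $\alpha$ is the first scenario attaining the maximum in $p$. Its rate is a constant $\mu$ chosen below.

*The functions.* Define

$$
E_0(t,\xi)=\inf_u\ \exp\Big\{\eta^{-2}\int_0^te^{-\kappa s}p(s,X^u(s))\,ds\Big\}\,E(t,X^u(t)-\xi).\tag{4.5}
$$

For each label $\xi$, this is a positive Lipschitz function of $t$. Set
$$\phi_\xi(t,z,\alpha)=-E(t,z-\xi_\alpha)-E_0(t,\xi).$$
Let $\phi_{\dagger_\alpha}(\cdot,\cdot,\alpha')$ be the constant $-B$ if $\alpha'=\alpha$, and $0$ otherwise. By (2.1) and (4.4), the bound is $v-2Me^{-1/\eta}\ge v-\delta$.

**Claim 4.4.** *Inequality (3.1) holds if $\mu$ is large.*

At absorbing labels there is nothing to prove.

Suppose that $p(t,\xi)>0$ and the jump is to $\dagger_\alpha$. If $(t,z)\in\mathscr T_\alpha$, then $|z-\xi_\alpha|>\delta/2\ge C_1\eta$, so $E(t,z-\xi_\alpha)\ge B$. Therefore, in every scenario, the jump increases $\phi$ by at least $E_0(t,\xi)$. This quantity has a positive lower bound, and the other terms of (3.1) are bounded. A large $\mu$ gives the inequality.

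Suppose that $p(t,\xi)=0$. We treat the two terms of $\phi_\xi$ separately. For the first, apply Lemma 2.1 with $w=z-\xi_\alpha$ and $b=f(t,z,u,\alpha)$. Here $\sum a_j\zeta_j=f(t,\xi_\alpha,u,\alpha)$, so the hypotheses of the lemma follow from H2) and the choice of $h$.

For the second term we must show that

$$
\partial_tE_0(t,\xi)+\sum_{\xi'}a_{\xi\xi'}(t,u)\big(E_0(t,\xi')-E_0(t,\xi)\big)\le0\qquad\text{when }p(t,\xi)=0.\tag{4.6}
$$

Fix a control $u(\cdot)$. Almost every $t$ is a point of differentiability of $E_0(\cdot,\xi)$ and a Lebesgue point of $F(\cdot,Y,u(\cdot))$ for every $Y$. For the latter property it suffices, by H2), to consider a countable dense set of $Y$. Fix such a $t<1$ with $p(t,\xi)=0$.

The infimum in (4.5) is attained at a point $(Y,\gamma)$ in the closure of the set of pairs
$$\Big(X^{u'}(t),\ \int_0^te^{-\kappa s}p(s,X^{u'}(s))\,ds\Big),\qquad u'\text{ a control}.$$
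Continue this pair to times $s\ge t$ with the control $u$. By continuous dependence on initial data, $(Y(s),\gamma(s))$ lies in the corresponding closure at time $s$. Hence
$$E_0(s,\xi')\le e^{\gamma(s)/\eta^2}E(s,Y(s)-\xi')\qquad(s\ge t),$$
with equality at $(s,\xi')=(t,\xi)$.

It is therefore enough to check (4.6) for this majorant, using right derivatives. Apply Lemma 2.1 with $w=Y-\xi$ and $b=F(t,Y,u(t))$. The negative term in that lemma absorbs the contribution of
$$\dot\gamma(t)=e^{-\kappa t}p(t,Y)\le e^{-\kappa t}|Y-\xi|.$$
This proves (4.6) almost everywhere along every control.

Finally, the set of $(t,u)$ in the graph of $\Omega$ where (4.6) fails is measurable. If its projection had positive measure, Aumann's selection theorem would give a control contradicting what we have just proved. The claim follows.

**Claim 4.5.** *The measures $\Lambda_i$ can be chosen so that (3.2) holds.*

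All the functions $\phi_i$ are nonpositive, and $|g-v|\le B$. For $\dagger_\alpha$, take the unit mass at $\alpha$. For a lattice label with $E_0(1,\xi)\ge B$, any measure works.

Otherwise $E_0(1,\xi)<e^{1/\eta}$, and (4.5) gives a control $u$ with
$$\int_0^1p(s,X^u(s))\,ds+|X^u(1)-\xi|\le C_1\eta.$$
The integrand is $(L+1)$-Lipschitz. If (c) held, it would reach $\delta/2$, and its integral would be at least $\delta^2/(16(L+1))$, contrary to (4.4). So (a) or (b) holds for some $\alpha$. Let $\Lambda_\xi$ be the unit mass at this $\alpha$.

Take $z\in C_\alpha$. If $|z-\xi_\alpha|\ge C_1\eta$, then $\phi_\xi(1,z,\alpha)\le-B$. If not, then $|z-x(1;u,\alpha)|\le2C_1\eta<\delta/L$. This excludes (b), and (a) then gives $g(z,\alpha)\ge v$. In both cases (3.2) holds. This proves the claim and the proposition. □

*Completion of the proof of Theorem 3.2.* Let $v<V_{\rm rel}$ be real. Every $X\in\mathscr X$ has a scenario in which it either costs more than $v$ or violates a constraint. The constraint sets are closed, so this happens with a positive margin throughout a neighborhood of $X$. Since $\mathscr X$ is compact, finitely many such neighborhoods cover it. The hypothesis of Proposition 4.3 therefore holds for some finite $\mathscr A_0$ and all small $\delta$. Let $\delta\downarrow0$ and $v\uparrow V_{\rm rel}$. □

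*Proof of Corollary 3.3.* Part (i) and the sufficiency in (ii) follow directly from Theorem 3.2. Suppose that $\bar u$ is a strong local minimizer with radius $2\delta$. Every element of $\mathscr X$ in the $\delta$-tubes is a limit of trajectory families in the $2\delta$-tubes. The relaxed value for the $\delta$-tubes is therefore $J(\bar u)$, and Theorem 3.2 applies. □

**Remark 4.6.** In Corollary 3.3, solve (4.1) along $\bar u$ and put $\bar\Lambda=\sum_i\pi_i(1)\Lambda_i$. By (4.3),
$$\int\big(J(\bar u)-g(x(1;\bar u,\alpha),\alpha)\big)\,\bar\Lambda(d\alpha)\le\varepsilon.$$
Every weak* limit of these measures as $\varepsilon\downarrow0$ is therefore supported on the worst-case scenarios of $\bar u$. This is the support condition of [1, 8].

## 5. The Size of Verification Systems: Proof of Theorem 3.5

For problems in $\mathscr P$, the cost $g(x(1;u,\alpha),\alpha)$ is $C$-Lipschitz in $\alpha$, uniformly in $u$. Apply Proposition 4.3 with a minimal $c\varepsilon$-net $\mathscr A_0$, with $v=V-2\varepsilon/3$ and $\delta=\varepsilon/3$. This gives the upper bound in (i).

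In Sections 5.1 and 5.2 we assume the hypotheses of (ii).

### 5.1. Entropy of the reachable sets

Extend $f$ to $t\in[0,2]$ by its value at $t=1$, and write $F(t,X,u)(\alpha)=f(t,X(\alpha),u,\alpha)$. For an interval $I$, let $R(I,Y)\subset C(\mathscr A;\mathbb R^n)$ be the set of states that can be reached at its right end from the state $Y$ at its left end. Call $Y$ *reachable at time $s$* if $Y\in R([0,s],0)$. Reachable states, and the velocities at such states, are $C$-Lipschitz in $\alpha$.

**Proposition 5.1.** *Let $[s,s+\tau]\subset[0,2]$, and let $Y$ be reachable at time $s$. For small $\varepsilon$, the set $R([s,s+\tau],Y)$ has an $\varepsilon\tau$-dense subset with at most $\exp(\varepsilon^{-\theta}\log^C(1/\varepsilon))$ elements. The constants are uniform over $\mathscr P_\beta$ and over $s,\tau,Y$.*

*Proof.* Put $\lambda=\log(1/\varepsilon)$, and first suppose that $\tau\le\lambda^{-3}$. Restrict all functions of $\alpha$ to an $\varepsilon$-net $\mathscr A'$ with at most $C\varepsilon^{-q}$ points. Let $X^u$ be the trajectory starting from $Y$. For each dyadic subinterval $I$ of $[s,s+\tau]$, define

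$$
D_I=\Big\{\frac1{|I|}\int_IF(t,X^u(t),u(t))\,dt:\ u\text{ a control}\Big\},\qquad\Gamma=\sup_{I,\ \delta\ge\varepsilon}\delta^\theta H(D_I,\delta).
$$

The sets $D_I$ lie in the ball of radius $L$ of one finite-dimensional space, so $\Gamma<\infty$. We shall prove that

$$\Gamma\le\lambda^C(1+\tau^\theta\Gamma).\tag{5.1}$$

Fix $I$ and $\delta\in[\varepsilon,L]$, and put
$$\delta_0=\delta\lambda^{-3},\qquad r=\delta_0^{2/(q+2)}.$$
Then $r^{-q}=(r/\delta_0)^2=\delta_0^{-\theta}$.

*Step 1: approximating the trajectory.* Let $\delta_0\le\eta\le1$. By binary expansion, $[s,t)$ is a union of dyadic intervals of distinct lengths. Discard those shorter than $\eta$. On each remaining interval $I'$, replace the mean velocity by the nearest center of a fixed minimal cover of $D_{I'}$ at radius $\eta/|I'|$. This radius is at least $\delta_0/\tau\ge\varepsilon$. Adding the resulting increments to $Y$ defines a step function $X^u_\eta$ with
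$$\|X^u_\eta(t)-X^u(t)\|\le C\lambda\eta.$$

Any $N$ fixed times involve at most $\min\{N,2^j\}$ intervals of length $\tau2^{-j}$. So, as $u$ varies, the logarithm of the number of tuples $(X^u_\eta(t_1),\dots,X^u_\eta(t_N))$ is at most

$$
\sum_{j:\ \tau2^{-j}\ge\eta}\min\{N,2^j\}\,\Gamma\Big(\frac{\tau2^{-j}}\eta\Big)^\theta\le C\lambda\,\Gamma\tau^\theta\eta^{-\theta}N^{(1-\theta)_+}.\tag{5.2}
$$

*Step 2: the coarse part.* Choose a maximal $r$-separated subset of $\mathscr A'$. Let $\Pi Z(\alpha)$ be the value of $Z$ at the nearest point of this subset. The linear map $\Pi$ has norm $1$ and rank at most $C\delta_0^{-\theta}$. A volume estimate gives
$$H(\Pi D_I,\delta_0)\le C\lambda\delta_0^{-\theta}.\tag{5.3}$$
Moreover, $\|(1-\Pi)F(t,X^u(t),u(t))\|\le Cr$, by Lipschitz continuity in $\alpha$.

*Step 3: sampling the remainder.* Let $\eta_k=2^{-k}r$ for $0\le k\le k_*$, where $\delta_0\le\eta_{k_*}<2\delta_0$. Put $G_{-1}=0$ and
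$$G_k(t)=(1-\Pi)F(t,X^u_{\eta_k}(t),u(t)).$$
Then $\|G_k-G_{k-1}\|\le C\lambda\eta_k$ for all $k$, and $G_{k_*}$ is within $C\lambda\delta_0$ of $(1-\Pi)F(t,X^u(t),u(t))$.

By Lemma 2.2, the mean of $G_k-G_{k-1}$ over $I$ is within $C\lambda^{3/2}\delta_0$ of an average of
$$N_k=\lceil(\eta_k/\delta_0)^2\rceil\le2\delta_0^{-\theta}$$
of its values. Such an average is determined to within $C\delta_0$ by the following data:

- for each sample time, the dyadic cell containing it, in the coarsest dyadic partition of mesh at most $\delta_0^{1/\beta}$;
- each sampled control value, to accuracy $\delta_0^{1/\beta}$;
- the values of $X^u_{\eta_k}$ and, if $k\ge1$, of $X^u_{\eta_{k-1}}$ on those cells, where these functions are constant.

By (5.2), the logarithm of the number of possible data is at most
$$C\lambda N_k+C\lambda\,\Gamma\tau^\theta\eta_k^{-\theta}N_k^{(1-\theta)_+}.$$
Since $q\ge1$, we have $\theta\ge2/3$, and hence $2(1-\theta)_+\le\theta$. It follows that $\eta_k^{-\theta}N_k^{(1-\theta)_+}\le C\delta_0^{-\theta}$.

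Sum over the $O(\lambda)$ values of $k$ and add (5.3). The total approximation error is at most $C\lambda^{5/2}\delta_0\le\delta$. Thus $H(D_I,\delta)\le\lambda^C\delta^{-\theta}(1+\tau^\theta\Gamma)$, which proves (5.1).

*Step 4: conclusion.* By (5.1), there is $C'$ such that $\Gamma\le2\lambda^C$ whenever $\tau\le\lambda^{-C'}$. Mean velocities are $C$-Lipschitz in $\alpha$. Choosing one control for each ball of a minimal cover of $D_{[s,s+\tau]}$ at radius $\varepsilon$ therefore gives a $C\varepsilon\tau$-dense subset of $R([s,s+\tau],Y)$, in the norm of $C(\mathscr A;\mathbb R^n)$.

For general $\tau\le2$, divide the interval into $O(\lambda^{C'})$ equal pieces of length at most $\lambda^{-C'}$. Apply the construction on successive pieces, starting from each point already chosen. The logarithms of the cardinalities add, and Gronwall's lemma bounds the total error by $C\varepsilon\tau$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. □

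### 5.2. The upper bound in (ii)

Rounding the state at every time step would accumulate too much error. We instead round once on each dyadic interval and keep the intermediate states in the label.

Put $K=\varepsilon^{1-1/\beta}\ge1$, so that $|t|^\beta\le\varepsilon+K|t|$ for all $t$. Choose $h=2^{1-\ell}$, with $\ell=O(\log(1/\varepsilon))$, so small that

$$
h^\beta\le\varepsilon,\qquad h(K^2+L^2)\le\varepsilon^3/2.\tag{5.4}
$$

For each dyadic interval $I\subset[0,2]$ of length at least $h$, and each $Y$ reachable at its left end, Proposition 5.1 provides an $(\varepsilon/\ell)|I|$-dense set $\mathscr N(I,Y)\subset R(I,Y)$. Fix these sets.

*Labels.* For $0\le j\le2^\ell$, write $[0,jh]$ as a union of consecutive dyadic intervals $I_1,\dots,I_k$ of strictly decreasing lengths. A label is a tuple
$$i=(j;Y_1,\dots,Y_k),\qquad Y_0=0,\quad Y_a\in\mathscr N(I_a,Y_{a-1}).$$
Its time is $s_i=jh$, and its state is $\xi_i=Y_k$, which is reachable at time $s_i$. The initial label has $j=0$. Since $k\le\ell+1$, we have $\log|\mathscr I|\le\varepsilon^{-\theta}\log^C(1/\varepsilon)$.

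*Transitions.* Labels with $s_i=2$ are absorbing. Every other label jumps at rate $1/h$ to a successor $i'=i'(i,u)$, defined in two stages.

1. Evolve $\xi_i$ over $I=[s_i,s_i+h]$ with the constant control $u$. Append $I$ and the nearest point of $\mathscr N(I,\xi_i)$.
2. While the last two intervals have equal lengths, merge them into one interval $I$. Replace their two states by the point of $\mathscr N(I,Y)$ nearest to the last state, where $Y$ is the stored state at the left end of $I$.

In the second stage the last state belongs to $R(I,Y)$, so it moves by at most $(\varepsilon/\ell)|I|$. Ties are broken in a fixed order, which makes $i'$ a Borel function of $u$. We obtain

$$
\|\xi_{i'}-\xi_i-hF(s_i,\xi_i,u)\|\le e_j:=Ch^{1+\beta}+\frac\varepsilon\ell\sum_I|I|,\tag{5.5}
$$

where the sum is over the dyadic intervals of length at least $h$ that end at $(j+1)h$. Each of the $\ell+1$ dyadic levels has total length $2$. Hence $b_j:=\sum_{j'<j}e_{j'}\le C\varepsilon$.

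*Functions.* Let $\mathscr A_0$ be a minimal $\varepsilon$-net, and use the function $E$ with $\eta=\varepsilon$. For a label with $s_i=jh<2$, set

$$
w=\big(K(t-s_i),\ z-\xi_i(\alpha)\big),\qquad\phi_i(t,z,\alpha)=-e^{-b_j/\varepsilon^2}E(t,w).\tag{5.6}
$$

There is a constant $C_2$ such that this expression is at most $-e^{1/\varepsilon}\le-3L$ whenever $|w|\ge C_2\varepsilon$. At absorbing labels, set $\phi_i=-3L$. This is no smaller than the expression in (5.6), since $|w|\ge1$ there.

Let $\zeta=h\,(K,f(s_i,\xi_i(\alpha),u,\alpha))$. By (5.5) and the definition of $b_j$,
$$\phi_{i'}(t,z,\alpha)\ge-e^{-b_j/\varepsilon^2}E(t,w-\zeta).$$
With $b=(K,f(t,z,u,\alpha))$ we also have
$$|b-\zeta/h|\le L\big(|t-s_i|^\beta+|z-\xi_i(\alpha)|\big)\le2L(|w|+\varepsilon).$$
Lemma 2.1 applies by (5.4) and yields (3.1).

*Terminal condition.* Take $v=V-C_3\varepsilon$, with $C_3$ a large constant. For small $\varepsilon$, $|g-v|\le3L$. If $|s_i-1|\ge C_2\varepsilon$, then $\phi_i(1,\cdot,\cdot)\le-3L$, and any $\Lambda_i$ works.

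Otherwise $\xi_i$ is within $LC_2\varepsilon$ of a state reachable at time $1$. So $g(\xi_i(\alpha),\alpha)\ge V-C\varepsilon$ for some $\alpha\in\mathscr A_0$. Let $\Lambda_i$ be the unit mass at this $\alpha$. For each $z$, either $|w|\ge C_2\varepsilon$ and $\phi_i(1,z,\alpha)\le-3L$, or $|z-\xi_i(\alpha)|<C_2\varepsilon$ and $g(z,\alpha)\ge v$. This proves (3.2).

The bound of the system is $v-M(\varepsilon)e^{-1/\varepsilon}\ge V-C\varepsilon$. Rescaling $\varepsilon$ proves (ii). □

### 5.3. The lower bounds

We construct problems in which the label at time $1/2$ must distinguish exponentially many control histories. For $1\le a<N$, let $y^{(a)}\in\{\pm1\}^N$ have its first $a$ entries equal to $1$ and the others equal to $-1$.

**Lemma 5.2.** *Let $N\ge2$ and $r,\sigma\in(0,1]$, and suppose that $\mathscr A$ contains $4N$ points at mutual distances at least $2r$. Let $\Omega=[-1,1]^m$, and let $k^-,k^+:[0,1]\times\Omega\to[-1,1]^N$ be Borel maps that vanish for $t>1/2$ and for $t<1/2$, respectively. Put*
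$$z(u)=\frac1\sigma\int_0^1k^-(t,u(t))\,dt,\qquad y(u)=\frac1\sigma\int_0^1k^+(t,u(t))\,dt.$$
*Suppose that $z(\cdot)$ attains at least half of the points of $\{\pm1\}^N$, and that $y(\cdot)$ attains every $y^{(a)}$.*

*Then there is a problem in $\mathscr P$, with dynamics given by (5.7) below, for which every verification system with bound greater than $V-r\sigma/12$ has size at least $2^{N-2}/N$.*

*Proof.* Regard $1$ as true and $-1$ as false, and consider the $2N$ clauses
$$y_1,\qquad\neg y_N,\qquad\neg y_a\vee y_{a+1}\vee z_a,\qquad\neg y_a\vee y_{a+1}\vee\neg z_a\qquad(1\le a<N).$$
They cannot all be true, because the last two together say that $y_a$ implies $y_{a+1}$.

We introduce $4N$ *tests*. A test $e$ consists of a linear form $l_e(z,y)$ and a $1$-Lipschitz function $G_e$.

- For each of the $2N$ variables, $l_e$ is that variable and $G_e(s)=\min\{1,\,\big||s|-1\big|-1/4\}$.
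- For each clause with $j$ literals, $l_e$ is the sum of its literals, with negation read as a minus sign, and $G_e(s)=\min\{1,\,1-j-s\}$.

For all real $z,y$ we have $\max_eG_e(l_e(z,y))\ge0$. Otherwise every variable would be within $1/4$ of a sign, and those signs would satisfy all the clauses. On the other hand, at a vector of signs, each variable test and each satisfied clause has value at most $-1/4$.

Assign the tests to the $4N$ separated points $\alpha_e$. Let $\chi_e(\alpha)=(1-\rho(\alpha,\alpha_e)/r)_+$ and $\gamma=r\sigma/3$. Define scalar data by

$$
f(t,u,\alpha)=\frac r3\sum_e\chi_e(\alpha)\,l_e\big(k^-(t,u),k^+(t,u)\big),\tag{5.7}
$$
$$
g(x,\alpha)=\max\Big\{-\gamma,\ \max_e\big[\gamma G_e(x/\gamma)-\rho(\alpha,\alpha_e)\big]\Big\}.
$$

If $n>1$, the other state coordinates are constant. Since the $\alpha_e$ are $2r$-separated, every sum $\sum_e c_e\chi_e$ with $|c_e|\le r$ is $1$-Lipschitz. So the problem belongs to $\mathscr P$.

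For every $1$-Lipschitz function $X$ on $\mathscr A$,

$$\max_\alpha g(X(\alpha),\alpha)=\gamma\max_eG_e(X(\alpha_e)/\gamma).\tag{5.8}$$

As $x(1;u,\alpha_e)=\gamma\, l_e(z(u),y(u))$, it follows that $V\ge0$.

Group the attainable sign vectors $z$ by their last entry and by the number of ones among their other entries. There are at most $2N$ groups, so some group $Z$ has at least $2^{N-2}/N$ elements. For any distinct $z,z'\in Z$ there is $a<N$ with $z_a=1$ and $z'_a=-1$.

Let $X^z$ be the state at time $1/2$ produced by $z$. Define $X^{z,z'}$ to equal $X^{z'}$ on the sets $\{\chi_e>0\}$ belonging to the clauses that contain some $\neg z_a$, and to equal $X^z$ elsewhere.

Choose $a$ as above, and continue from $X^{z,z'}$ with a control that produces $y^{(a)}$. This vector satisfies all the clauses except possibly the two with index $a$. Those two are satisfied by $z_a=1$ and $z'_a=-1$, respectively. The terminal state is $1$-Lipschitz, so by (5.8) its cost is at most $-\gamma/4$.

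Each scenario in this continuation follows one of its own trajectories from $0$, and so stays in $L\mathbf B$. Apply Lemma 4.1 on $[1/2,1]$, starting from any label $i$, and then (3.2). This gives

$$\Phi_i(1/2,X^{z,z'})\le-\gamma/4\qquad\text{for all }i\text{ and all distinct }z,z'\in Z.\tag{5.9}$$

Suppose now that the bound exceeds $V-\gamma/4$. By Lemma 4.1 on $[0,1/2]$, each $z\in Z$ has a label $i(z)$ with $\Phi_{i(z)}(1/2,X^z)>-\gamma/4$. Since $\Phi_i$ is a sum over scenarios,
$$\Phi_i(1/2,X^z)+\Phi_i(1/2,X^{z'})=\Phi_i(1/2,X^{z,z'})+\Phi_i(1/2,X^{z',z}).$$
By (5.9), distinct elements of $Z$ therefore have distinct labels. Hence $|\mathscr I|\ge|Z|$. □

*The lower bound in (i).* Take $r=25\varepsilon$ and $N=\lfloor M(2r)/4\rfloor$. We may assume $N\ge2$, since otherwise the estimate is trivial. A maximal $2r$-separated subset of $\mathscr A$ has at least $4N$ points.

Choose a continuous map $k:\Omega\to[-1,1]^N$ whose range contains all the vertices. Let $k^-$ and $k^+$ equal $k(u)$ on their respective halves of $[0,1]$. Lemma 5.2 applies with $\sigma=1/2$, and $r\sigma/12>\varepsilon$. This gives the estimate. □

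*Proof of (iii).* Let $K$ be a large power of $2$, and let $N=K^{m+1}$. Divide $[0,1/2]$ into $K$ equal intervals and $\Omega$ into $K^m$ equal cubes.

On each interval take the tent function of height $1$. On each cube take a $CK$-Lipschitz function with range $[-1,1]$ that vanishes outside the interior of the cube. The products $\psi_1,\dots,\psi_N$ are $CK$-Lipschitz, and at each point at most one of them is nonzero.

For every $\zeta\in[-1,1]^N$ there is a control with

$$\int_0^{1/2}\psi_j(t,u(t))\,dt=\frac{\zeta_j}{4N}\qquad(1\le j\le N).\tag{5.10}$$

Indeed, divide each time interval into $K^m$ parts of equal tent mass, and use a suitable point of a different cube on each part.

Let $Q$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$, and satisfies $Q^2=N\,\mathrm{Id}$. Put $\Theta=\sqrt{6N\log(2N)}$. For a uniformly random sign vector $z$, Hoeffding's inequality gives
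$$\mathbb P(|Qz|_\infty>\Theta)\le(2N)^{-2}.$$
Hence there is a diagonal sign matrix $S$ with $|QSy^{(a)}|_\infty\le\Theta$ for all $a$. For this $S$, at least half of all sign vectors $z$ satisfy $|QSz|_\infty\le\Theta$.

Let $k^-=SQ\psi$, and let $k^+$ be its translate to $[1/2,1]$. Their entries lie in $[-1,1]$ and are $CK$-Lipschitz, so they are $\beta$-Hölder with constant $CK^\beta$. Taking $\zeta=QSz/\Theta$ in (5.10) gives $\int k^-dt=z/(4\Theta)$, and the same holds for $k^+$. The attainability hypotheses of Lemma 5.2 therefore hold with $\sigma=1/(4\Theta)$.

Take $r=cN^{-1/q}$ with $c$ small, so that $M(2r)\ge4N$. The Hölder constant of (5.7) is at most
$$CrK^\beta=Cc\,K^{\beta-(m+1)/q}\le1,$$
because $\beta q\le m+1$. Thus the problem belongs to $\mathscr P_\beta$. It requires at least $2^{N-2}/N$ labels whenever
$$\varepsilon<c'N^{-1/q-1/2}(\log N)^{-1/2}.$$
Choose the largest $K$ for which this holds. Since $1/q+1/2=1/\theta$ and $\theta<2$, we obtain $N\ge c\,\varepsilon^{-\theta}/\log(1/\varepsilon)$. This proves (iii). □

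## 6. Closing Remarks and Future Perspectives

Under H1)–H5), global and strong local optimality in the unconstrained minimax problem can be characterized by Hamilton–Jacobi inequalities on $\mathbb R^n$, one scenario at a time. The cost of an infinite parameter set appears in the number of inequalities, while their dimension stays equal to $n$.

The supremum in Theorem 3.2 need not be attained. The vector $\pi(1)$ is an $L^1$-continuous function of a $\{\pm1\}$-valued control. By (4.3) and Proposition 3.4, every finite system therefore leaves a gap in the problem of that proposition.

We leave the following questions open.

- What is the exponent of $\Sigma_\beta$ when $\mathscr A$ has dimension $q<1$? Step 3 of Proposition 5.1 uses $q\ge1$. We have also not claimed that Theorem 3.5(ii) is sharp when $\beta q>m+1$.
- Theorem 3.5 is a worst-case result. Which nonconvex classes admit verification systems of size polynomial in $1/\varepsilon$?
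- Does Theorem 3.2 extend to uncertain evolution equations, the setting proposed at the end of [8]?

## References

[1] R. B. Vinter, Minimax optimal control, SIAM J. Control Optim. 44 (2005) 939–968.

[2] D. Y. Karamzin, V. A. de Oliveira, F. L. Pereira, G. N. Silva, Minimax optimal control problem with state constraints, Eur. J. Control 32 (2016) 24–31.

[3] P. G. Patzi Aquino, M. d. R. de Pinho, G. N. Silva, Necessary optimality conditions for minimax optimal control problems with mixed constraints, ESAIM Control Optim. Calc. Var. 27 (2021) 72.

[4] A. Scagliotti, Minimax problems for ensembles of control-affine systems, arXiv:2405.05782.

[5] R. B. Vinter, Convex duality and nonlinear optimal control, SIAM J. Control Optim. 31 (1993) 518–538.

[6] M. S. Aronna, M. Palladino, O. Sierra, Dynamic programming principle and Hamilton–Jacobi–Bellman equation for optimal control problems with uncertainty, arXiv:2407.13045.

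[7] M. Chen, S. Herbert, C. J. Tomlin, Exact and efficient Hamilton–Jacobi-based guaranteed safety analysis via system decomposition, arXiv:1609.05248.

[8] P. G. Patzi Aquino, G. N. Silva, Dynamic programming approach for minimax control problems and optimality conditions, Commun. Optim. Theory 2026 (2026) 29.

[9] H. Engler, S. M. Lenhart, Viscosity solutions for weakly coupled systems of Hamilton–Jacobi equations, Proc. London Math. Soc. 63 (1991) 212–240.

[10] H. J. Kushner, P. Dupuis, Numerical Methods for Stochastic Control Problems in Continuous Time, 2nd ed., Springer, New York, 2001.

[11] Y. Averboukh, Approximate solutions of continuous-time stochastic games, SIAM J. Control Optim. 54 (2016) 2629–2649.

[12] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique.

[13] B. Carl, I. Kyrezi, A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999) 871–896.

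[14] S. Heinrich, E. Sindambiwe, Monte Carlo complexity of parametric integration, J. Complexity 15 (1999) 317–341.

[15] A. Shirikyan, Euler equations are not exactly controllable by a finite-dimensional external force, arXiv:0708.0520.

[16] O. Melnikov, J. Milz, Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems, arXiv:2407.18182.

[17] J. L. Bentley, J. B. Saxe, Decomposable searching problems I: Static-to-dynamic transformation, J. Algorithms 1 (1980) 301–358.

[18] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, Cambridge, 1997.

[19] C. R. Hobby, J. R. Rice, A moment problem in $L_1$ approximation, Proc. Amer. Math. Soc. 16 (1965) 665–670.
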